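# Counting Robust Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust game, a player sees only a linear message about the mixed action of her opponent, and guards against the worst action compatible with it. We ask how many equilibria such a game has when its payoffs are independent Gaussian variables. Under perfect information, the mean number is known to be exponential in the number of actions.

We prove that with a fixed finite set of messages, each sent by a positive fraction of the actions, the mean converges to a finite and explicit limit. This limit depends only on the dimensions of the two message spaces. With $k$ classes of indistinguishable actions on each side, it equals $1+4/\pi^2$ for $k=2$ and $9/4$ for $k=3$, and it grows like $2^k/\sqrt{2\pi k}$.

**Keywords:** Robust game; Random game; Number of equilibria

## 1. Introduction.

A decision maker who hesitates between several priors may evaluate each action by its worst expected payoff (Gilboa and Schmeidler, 1989). In games, this leads to robust equilibria (Aghassi and Bertsimas, 2006; Lehrer, 2012). In the model of Perchet (2020), the priors of a player are the mixed actions of her opponent that generate a given linear message. That paper adapts the Lemke-Howson algorithm and obtains, under a non-degeneracy assumption, a finite and odd number of equilibria. It does not ask how large this number usually is.

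Two extreme cases are understood. Players who observe nothing use their maxmin strategies, so the equilibrium is generically unique. Players who observe everything play a bi-matrix game. If each has $A$ actions and payoffs are independent Gaussians, the mean number of equilibria is $e^{(0.2816\ldots+o(1))A}$ (McLennan and Berg, 2005).

We study players with many actions who only learn how much weight the opponent puts on each of a few categories, or some linear function of these weights. Their best responses are vertices of polytopes of growing dimension, so the number of equilibria has no obvious reason to stay bounded.

**Main results and plan.**

Let $r$ and $r'$ be the dimensions of the two message spaces. We prove that the mean number of robust Nash equilibria converges to
$$\sum_{j=0}^{\min(r,r')}m_{j,r}\,m_{j,r'},\qquad m_{j,r}:=\binom{(r-1)/2}{j/2}=\frac{\Gamma(\frac{r+1}2)}{\Gamma(\frac j2+1)\,\Gamma(\frac{r-j+1}2)}.\tag{1}$$
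The $j$-th term counts the equilibria at which the sets of robust best responses have dimension $j$. The limit does not depend on the ratio between the numbers of actions, on the frequencies of the messages, or on their positions. In particular, it is the same for semi-standard and for general structures of information.

Section 2 presents the model, Section 3 treats uninformed players and Section 4 recalls the Kac-Rice formula. Section 5 gives an exact formula at finite size and deduces (1). Intermediate results are proved in Appendix B.

**Relation to earlier work.**

McLennan (2005) gave an integral formula for the mean number of Nash equilibria with a given support, and we follow him in counting support by support. McLennan and Berg (2005) derived the asymptotics for two players; see also Berg and Weigt (1999), and Roberts (2006) for Cauchy payoffs. These works assume perfect information. We know of no earlier count for robust games.

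An uninformed player solves a random zero-sum game, a model studied by Berg and Engel (1998), Jonasson (2004), Cosson and Massoulié (2026) and Zhou (2026). Thresholded Gaussian vectors appear in that literature through the replica method and through Gordon's comparison inequality. We use the same vectors. Inequalities cannot deliver the constant (1), so we connect these vectors to equilibria by an exact identity (Proposition 4).

## 2. Random two-player robust games.

**Payoffs.** The action sets $\mathcal A$ and $\mathcal B$ have cardinalities $A$ and $B$. We set $n=A+B$, $\mathcal X=\Delta(\mathcal A)$ and $\mathcal Y=\Delta(\mathcal B)$. Player 1 receives $x^\top Uy$ and player 2 receives $y^\top Vx$. All entries of $U\in\mathbb R^{A\times B}$ and $V\in\mathbb R^{B\times A}$ are independent standard Gaussians.

**Messages.** Player 1 observes $\mathbf My=\sum_by_b\mathbf M(b)\in\mathbb R^r$, and player 2 observes $\mathbf Nx\in\mathbb R^{r'}$. A *cell* is the set of pure actions of a player that send a given message. We let $n\to\infty$ under the following hypothesis.

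**Assumption 1** *The messages $\mathbf M(b)$ and $\mathbf N(a)$ range over two fixed finite sets, which affinely span $\mathbb R^r$ and $\mathbb R^{r'}$. Every cell has at least $\kappa n$ elements, for a fixed $\kappa>0$.*

A semi-standard structure with $k$ cells corresponds to $k$ affinely independent messages, so that $r=k-1$.

Translating the messages does not affect the game, and we center them: $\sum_b\mathbf M(b)=0$ and $\sum_a\mathbf N(a)=0$. The eigenvalues of $C_{\mathbf M}=\frac1B\sum_b\mathbf M(b)\mathbf M(b)^\top$ and of its analogue $C_{\mathbf N}$ stay between positive constants.

Constants $c,C$ and those in $O(\cdot)$ depend only on the data of Assumption 1. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\hat x=x/|x|$. A prime denotes the counterpart of an object for player 2. Empty determinants equal 1.

**Equilibria and their witnesses.** A *robust best response* to $y$ maximizes $\min\{x^\top Uz:\ z\in\mathcal Y,\ \mathbf Mz=\mathbf My\}$ over $x\in\mathcal X$, and similarly for player 2. A *robust Nash equilibrium* is a pair of mutual robust best responses. One always exists (Perchet, 2014). It is convenient to record also the actions that the players fear.

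**Definition 1** *A witness is a quadruple $(x,z,y,z')$ such that $(x,z)$ is a saddle point of $U$ on $\mathcal X\times\{z\in\mathcal Y:\mathbf Mz=\mathbf My\}$, and $(y,z')$ is a saddle point of $V$ on $\mathcal Y\times\{z'\in\mathcal X:\mathbf Nz'=\mathbf Nx\}$. Its supports are denoted by $S,T,S',T'$, and their sizes by $s,t,s',t'$. It is full if the messages of $T$ and $T'$ affinely span $\mathbb R^r$ and $\mathbb R^{r'}$.*

By the minimax theorem, $(x,y)$ is an equilibrium if and only if it extends to a witness, and its extensions form a convex set. By linear programming duality, the saddle point condition says that there are $\tau,\alpha\in\mathbb R$ and $\lambda\in\mathbb R^r$ such that, with $\sigma_b=\alpha+\langle\lambda,\mathbf M(b)\rangle$,
$$U\hat z\le\tau\mathbf 1\ \text{ with equality on }S,\qquad U^\top\hat x\ge\sigma\ \text{ with equality on }T.\tag{2}$$
It follows that
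$$w:=\hat x^\top U\hat z=\tau/|x|=\langle\sigma,z\rangle/|z|.\tag{3}$$
A full witness determines its multipliers $\theta=(\tau,\alpha,\lambda,\tau',\alpha',\lambda')$.

**Lemma 2** *The following properties hold almost surely.*

*i) There are at most $4^n$ witnesses, and each equilibrium has exactly one.*

*ii) For every witness, the messages of $S'$ lie in the affine hull of those of $T$, and the messages of $S$ lie in the affine hull of those of $T'$.*

*iii) For every full witness, there is an integer $0\le j\le\min(r,r')$, called its order, such that*
$$s-t+r=s'-t'+r'=j.\tag{4}$$
*The sets of robust best responses to $y$ and to $x$ both have dimension $j$.*

## 3. A warm-up: both players in the dark

If $r=r'=0$, the equilibria form a non-empty convex set. By Lemma 2, there is almost surely exactly one, and its witness is full, of order 0. This fact will identify a normalizing constant in the general case.

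The dark case also provides the point around which the multipliers concentrate. Let $g$ be a standard Gaussian, with density $\varphi$, and set
$$\psi_i(\mu)=\mathbb E\big[(\mu+g)^i\,1_{\{\mu+g>0\}}\big],\qquad i=0,1,2.$$
We will see that $x$ and $z$ behave like normalized vectors of independent copies of $(g-\tau)_+$ and $(g+\alpha)_+$. Replacing sums by their means in (4) and (3) leads to the mapping
$$\mathcal D_{A,B}(\tau,\alpha)=\left(\frac An\psi_0(-\tau)-\frac Bn\psi_0(\alpha),\quad \tau-\alpha\,\frac{\psi_1(\alpha)\sqrt{B\psi_2(-\tau)}}{\psi_1(-\tau)\sqrt{A\psi_2(\alpha)}}\right).$$

**Lemma 3** *The mapping $\mathcal D_{A,B}$ has a unique zero $(\tau_*,\alpha_*)$, where its absolute Jacobian $d_{A,B}$ is positive. The zero of $\mathcal D_{B,A}$ is $(-\alpha_*,-\tau_*)$, and*
$$s_*:=A\psi_0(-\tau_*)=B\psi_0(\alpha_*)=\sqrt{AB\,\psi_2(-\tau_*)\psi_2(\alpha_*)}.\tag{5}$$

We set $\theta_*=(\tau_*,\alpha_*,0,-\alpha_*,-\tau_*,0)$. It is a continuous function of $A/n\in[\kappa,1-\kappa]$. If $A=B$, then $\theta_*=0$ and $s_*=A/2$.

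## 4. Short reminder on the Kac-Rice formula

Let $\Omega\subset\mathbb R^d$ be open and let $G$ be a Gaussian vector. Let $X(\omega)\in\mathbb R^d$ be smooth in $\omega\in\Omega$ and linear in $G$. Assume that each $X(\omega)$ has a density $p_\omega$, and that almost surely $dX$ is invertible at every zero of $X$. Then, for every Borel function $f\ge0$,
$$\mathbb E\sum_{X(\omega)=0}f(\omega,G)=\int_\Omega\mathbb E\Big[f(\omega,G)\,|\det dX(\omega)|\ \Big|\ X(\omega)=0\Big]\,p_\omega(0)\,d\omega.\tag{6}$$
See Azaïs and Wschebor (2009, Theorems 6.2 and 6.4). The extension from continuous to Borel weights holds because both sides define measures.

We also use the usual notation $\delta(\mathcal C)$ for a submersion $\mathcal C$. To integrate against it, one solves $\mathcal C=0$ for some of the variables and divides by the corresponding absolute Jacobian. The result does not depend on the variables chosen.

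## 5. Counting robust Nash equilibria. The general case.

### 5.1. An exact formula

For given supports, the equalities in (2) form an affine system to which (6) applies. The resulting density contains a factor $e^{w^2/2}$, which couples all the coordinates. We remove this factor by giving random lengths to the strategies.

For each full witness, define $\rho_1,\rho_2>0$ by drawing independently
$$\rho_1\rho_2\sim\mathrm{Gamma}(s,1),\qquad\rho_2-\rho_1\sim\mathcal N(w,1).$$
Set $\xi=\rho_1\hat x$ and $\zeta=\rho_2\hat z$. Define $\xi',\zeta'$ from $y,z'$ in the same way, independently, and let $\Xi=(\xi,\zeta,\xi',\zeta')$. The witness is recovered from $\Xi$ by normalization. It satisfies $\mathcal C=(\mathcal C_1,\mathcal C_1')=0$, where
$$\mathcal C_1(\theta,\Xi)=\Big(\tau-\tfrac{|x|}{|z|}\langle\sigma,z\rangle,\ \ \mathbf Mz-\mathbf My\Big).$$

Let $\mathbb P_\theta$ be the law under which the coordinates of $\Xi$ are independent, with
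$$\xi_a\sim(g-\tau)_+,\quad\zeta_b\sim(g+\sigma_b)_+,\quad\xi'_b\sim(g-\tau')_+,\quad\zeta'_a\sim(g+\sigma'_a)_+.$$
Define
$$\Sigma=\sum_{b\in T}(\mathbf M(b)-\mathbf Mz)(\mathbf M(b)-\mathbf Mz)^\top,\qquad W=\big(|\zeta|_1|x|\big)^j\,\frac{|\xi|+|\zeta|}{|z|}\,\det\frac{\Sigma}{|\zeta|_1}.$$
Finally, let $J$ be the conditional mean of the absolute Jacobian of the affine system, divided by $(s-1)!\,(s'-1)!$. It is made explicit in (11).

**Proposition 4** *For every $0\le j\le\min(r,r')$ and every Borel function $f\ge0$,*
$$\mathbb E\sum_{\substack{\text{full witnesses}\\ \text{of order }j}}f(\theta,\Xi)=\int\mathbb E_\theta\big[f\,WW'J\,1_{(4)}\,\delta(\mathcal C)\big]\,d\theta,$$
*where the integrand is zero unless the supports are non-empty and full.*

### 5.2. The limit

A *block* is the restriction of one of the four vectors of $\Xi$ to a cell. Under $\mathbb P_\theta$, its coordinates are independent copies of $(g+\mu)_+$, where $\mu$ is linear in $\theta$. Let $Z_0$ be its fraction of positive coordinates, $Z_1$ its mean and $Z_2$ its mean square. With $\varepsilon=n^{-1/2}\log n$, we call $(\theta,\Xi)$ *typical* if, in every block,
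$$|Z_0-\psi_0(\mu)|\le\varepsilon,\qquad|Z_1-\psi_1(\mu)|\le\varepsilon,\qquad\big|\sqrt{Z_2}-\sqrt{\psi_2(\mu)}\big|\le\varepsilon.$$
We call it *admissible* if its supports are non-empty and full, (4) holds, and $\mathcal C=0$.

**Lemma 5** *Every typical admissible point satisfies $\theta=\theta_*+O(\varepsilon)$.*

The next lemma is the source of the binomial coefficients. Up to explicit factors, the large Jacobian reduces to two $j\times j$ determinants.

**Lemma 6** *At admissible points with $|\theta|\le n^3$, one has $J\le n^C$. Uniformly over typical admissible points,*
$$J=(1+o(1))\,\chi_{A,B}\,s_*^{-j}\,m_{j,r}\,m_{j,r'},$$
*where $\chi_{A,B}$ depends only on $A$ and $B$.*

**Lemma 7** *The mean number of full witnesses for which $(\theta,\Xi)$ is not typical tends to 0.*

**Lemma 8** *Let $L_{\mathbf M}=\frac{\psi_0(\alpha_*)}{\psi_1(\alpha_*)}C_{\mathbf M}$ and $L_{\mathbf N}=\frac{\psi_0(-\tau_*)}{\psi_1(-\tau_*)}C_{\mathbf N}$. Then*
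$$\int\mathbb E_\theta\big[1_{\rm typical}\,1_{(4)}\,\delta(\mathcal C)\big]\,d\theta=\frac{1+o(1)}{n^2\,d_{A,B}\,d_{B,A}\,\det L_{\mathbf M}\,\det L_{\mathbf N}}.$$

We can now state and prove the main result.

**Theorem 9** *Let Assumption 1 hold and let $0\le j\le\min(r,r')$. The mean number of robust Nash equilibria at which both sets of robust best responses have dimension $j$ converges to*
$$\binom{(r-1)/2}{j/2}\binom{(r'-1)/2}{j/2}.$$
*The mean total number of robust Nash equilibria converges to the sum (1).*

**Proof:** We first count full witnesses. At $\theta_*$, the vectors $\xi'$ and $\zeta$ have the same law, and so do $\zeta'$ and $\xi$. By Lemma 5 and (5), uniformly over typical admissible points,
$$|\zeta|_1|x|\cdot|\zeta'|_1|y|=\frac{|\zeta|_1}{|\xi'|_1}\,\frac{|\zeta'|_1}{|\xi|_1}\,|\xi|\,|\xi'|=(1+o(1))\,s_*.$$
Likewise, $\Sigma/|\zeta|_1=L_{\mathbf M}+o(1)$ and $\Sigma'/|\zeta'|_1=L_{\mathbf N}+o(1)$. The remaining factors of $WW'$ are equivalent to functions of $(A,B)$.

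Insert these estimates and Lemmas 6, 7 and 8 in Proposition 4. The powers of $s_*$ cancel, and so do $\det L_{\mathbf M}$ and $\det L_{\mathbf N}$. The mean number of full witnesses of order $j$ is therefore
$$(1+o(1))\,\Lambda_{A,B}\,m_{j,r}\,m_{j,r'}+o(1),$$
where $\Lambda_{A,B}$ depends neither on $j$ nor on the messages. This also applies to the game of the same size with both players in the dark. There the count is exactly 1, and $m_{0,0}=1$. Hence $\Lambda_{A,B}\to1$.

Now consider a witness that is not full. Let $\mathcal B_0$ consist of the actions whose message lies in the affine hull of the messages of $T$, and define $\mathcal A_0$ from $T'$. By Lemma 2 ii), our witness is a full witness of the subgame on $\mathcal A_0\times\mathcal B_0$, whose message spaces are these affine hulls. There are boundedly many such subgames, and each satisfies Assumption 1. So each has $O(1)$ full witnesses on average. By Lemmas 5 and 7, the mean number of those with $\max(\tau,\tau')>C$ tends to 0.

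Suppose, by symmetry, that $\mathcal B_0\neq\mathcal B$. A witness of the whole game must satisfy $(V\hat z')_b\le\tau'$ for all $b\notin\mathcal B_0$. Given the subgame, the left-hand sides are independent standard Gaussians, and there are at least $\kappa n$ of them. If $\tau'\le C$, the requirement has probability at most $\psi_0(C)^{\kappa n}$. Thus the mean number of witnesses that are not full tends to 0, and Lemma 2 concludes. □

**Corollary 10** *If both players have a semi-standard structure with $k$ cells, the mean number of robust Nash equilibria converges to $\sum_{j=0}^{k-1}\binom{k/2-1}{j/2}^2$. This sum is equivalent to $2^k/\sqrt{2\pi k}$ as $k\to\infty$, and its first values are:*

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| limit | $1$ | $1+\frac4{\pi^2}$ | $\frac94$ | $2+\frac{160}{9\pi^2}$ | $\frac{425}{64}$ |

A large cell therefore does not behave like a single action. If it did, the growth rate would be that of $k\times k$ bi-matrix games, about $1.325^k$.

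**Corollary 11** *With probability tending to 1, both players use $s_*+O(\sqrt n\log n)$ actions in every robust Nash equilibrium. If $r=r'=1$, the equilibrium is unique with probability at least $1-4/\pi^2-o(1)$.*

## 6. Conclusion

With boundedly many messages, each shared by many actions, a Gaussian robust game has on average a bounded number of equilibria. The dimensions of the messages alone determine the limit.

Our results concern the mean, and the limit law of the number of equilibria remains open. So do the case of non-Gaussian payoffs and the regime where the number of cells grows with $n$, in which the rate $2^k$ must give way to that of McLennan and Berg.

## Appendix A. Remarks on the assumptions

Lemma 2 holds for arbitrary linear messages. Its proof uses neither Assumption 1 nor the non-degeneracy assumption of Perchet (2020).

The requirement that cells be large does matter afterwards. Suppose that the pure actions of each player send distinct vertices of a convex polygon. Then $r=r'=2$, but every pure action is identified by its message. The pure Nash equilibria of $(U,V)$, whose mean number is 1, are then robust equilibria. Under Assumption 1, the mean number of pure robust equilibria tends to 0.

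## Appendix B. Postponed proofs

### B.1. Proof of Lemma 2

Fix four non-empty supports. Let $\Omega$ be the set of quadruples of mixed actions with exactly these supports such that $\mathbf Mz=\mathbf My$ and $\mathbf Nz'=\mathbf Nx$. It is convex and relatively open, and we may assume it is non-empty. Set
$$E=\Big\{e\in\mathbb R^S:\sum_a e_a=0\Big\},\qquad F=\Big\{f\in\mathbb R^T:\sum_b f_b=0\Big\},\qquad F_0=F\cap\ker\mathbf M.$$
View vectors as linear forms. By (2), every witness in $\Omega$ is a zero of the affine mapping
$$X=\big(Uz|_E,\ U^\top x|_{F_0},\ Vz'|_{E'},\ V^\top y|_{F_0'}\big).$$
At each point of $\Omega$, the mapping $(U,V)\mapsto X$ is onto. Indeed, any two forms on $E$ and $F$ are represented by vectors $p\perp x$ and $q\perp z$, and the matrix $pz^\top/|z|^2+xq^\top/|x|^2$ produces them. By Sard's theorem in its parametric form, $0$ is almost surely a regular value of $X$.

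The number of equations exceeds $\dim\Omega$ by
$$\big[\dim(\mathbf MF+\mathbf ME')-\dim\mathbf MF\big]+\big[\dim(\mathbf NF'+\mathbf NE)-\dim\mathbf NF'\big].$$
If there is a zero, both brackets must vanish. Since $\mathbf Mz=\mathbf My$ and $\mathbf Nz'=\mathbf Nx$, this gives ii). Moreover $dX$ is then invertible, so the zero is unique. There are at most $4^n$ choices of supports, and a finite convex set has at most one point. This gives i).

Assume now that the supports are full. We introduce Euclidean structures that will also serve later. Let $P_x$ be the orthogonal projection onto $x^\perp$. Equip $E$ with the norm $|P_xe|$ and $F$ with the norm $|P_zf|$. The dual of $E$ is then identified isometrically with $x^\perp$ by
$$u|_E\longmapsto u-\langle u,x\rangle\mathbf 1,\tag{7}$$
and likewise for $F$. In particular, $\mathbf M|_F(\mathbf M|_F)^*=\Sigma$. Let $F_1$ be the orthogonal complement of $F_0$ in $F$, so that $\Sigma^{-1/2}\mathbf M:F_1\to\mathbb R^r$ is an isometry. Define $Q:E'\to F_1$ by $\mathbf MQe'=\mathbf Me'$, and $Q':E\to F_1'$ symmetrically.

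The tangent vectors to $\Omega$ are $(e,\ f_0+Qe',\ e',\ f_0'+Q'e)$, and we use $(e,f_0,e',f_0')$ as coordinates. Write $H(e,f)=e^\top Uf$ and $H_0=H|_{E\times F_0}$. Then $dX$ is the direct sum of
$$(f_0,e')\longmapsto\big(H(\cdot,f_0+Qe'),\ H_0'(e',\cdot)\big)\tag{8}$$
and of its counterpart. At a zero both summands are invertible, hence square, which gives (4) with $j=\dim E-\dim F_0$. Their second components are onto, so $K=\{e:H_0(e,\cdot)=0\}$ and $K'$ have dimension $j$.

Order the unknowns of (8) as $(K'^\perp,K',F_0)$ and the test vectors as $(F_0',K,K^\perp)$. The matrix is block triangular. Let $\operatorname{vol}H_0$ be the product of the singular values of $H_0$, and let $(e_i)$, $(e_i')$ be orthonormal bases of $K$, $K'$. We obtain
$$|\det dX|=(\operatorname{vol}H_0)^2(\operatorname{vol}H_0')^2\,DD',\qquad D=\big|\det\big(H(e_i,Qe'_l)\big)_{i,l\le j}\big|.\tag{9}$$
Since $DD'\ne0$, we have $j\le\min(r,r')$.

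The zero depends only on $U_{S\times T}$ and $V_{S'\times T'}$. Given these submatrices, the coordinates of $U\hat z$ outside $S$ and of $U^\top\hat x$ outside $T$ are independent standard Gaussians. So the corresponding inequalities in (2) are almost surely strict whenever they hold. The robust best responses to $y$ are the $\tilde x$ for which $(\tilde x,z)$ is a saddle point. By (2) and strictness, they form a neighborhood of $x$ in $x+K$. This proves iii).

### B.2. Proof of Lemma 3

The first component has a non-zero gradient. Its zero set is a curve parametrized by $s=A\psi_0(-\tau)=B\psi_0(\alpha)\in(0,\min(A,B))$, along which $-\tau$ and $\alpha$ have positive derivatives.

Put $\rho_1^2=A\psi_2(-\tau)$, $\rho_2^2=B\psi_2(\alpha)$ and $R=\psi_2/\psi_0$. Integration by parts gives $\psi_2(\mu)=\mu\psi_1(\mu)+\psi_0(\mu)$. On the curve, the second component multiplied by $A\psi_1(-\tau)/\rho_1$ therefore equals
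$$\Big(\frac s{\rho_1}-\rho_1\Big)-\Big(\rho_2-\frac s{\rho_2}\Big)=(\rho_1+\rho_2)\Big(\big(R(-\tau)R(\alpha)\big)^{-1/2}-1\Big).$$
Now $R(\mu)=\mathbb EY^2$, where $Y$ has density proportional to $e^{\mu y-y^2/2}$ on $(0,\infty)$. The derivative of $R$ is $\operatorname{Cov}(Y^2,Y)>0$, and its limits at $-\infty$ and $+\infty$ are $0$ and $\infty$. So $R(-\tau)R(\alpha)$ crosses 1 exactly once along the curve, with a positive derivative. This gives uniqueness, $d_{A,B}>0$ and (5). The equations (5) characterize the zero, and their symmetry gives the zero of $\mathcal D_{B,A}$.

### B.3. Proof of Proposition 4

Fix full supports satisfying (4), and apply (6) to $X$. Its hypotheses were checked in B.1. The integrand does not depend on the linear coordinates of the target space, so at each point we use orthonormal ones. Apart from the Jacobian, all terms factor over the two players. We write those of player 1.

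*Volume.* For the norms of B.1, the volumes on the faces of the simplices are $|x|^{s-1}d\hat x$ and $|z|^{t-1}d\hat z$, where $d\hat x,d\hat z$ are spherical measures. The volume on $\Omega$ associated with the coordinates of (9) thus has the factor
$$\sqrt{\det\Sigma}\ \delta(\mathbf Mz-\mathbf My)\,|x|^{s-1}|z|^{t-1}\,d\hat x\,d\hat z.$$

*Density.* Let $p=(U\hat z)_S$ and $q=(U^\top\hat x)_T$. The variables $P_xp$, $P_zq$, $w$ and $G=P_xU_{S\times T}P_z$ are independent standard Gaussians in their respective spaces. The change from $(P_xp,P_zq,w)$ to $(p|_E,q|_F,w)$ is triangular with determinant 1. Hence $(Uz|_E,U^\top x|_F,w)$ has density
$$|z|^{1-s}|x|^{1-t}\sqrt{2\pi}\,e^{w^2/2}\prod_{a\in S}\varphi(p_a)\prod_{b\in T}\varphi(q_b).$$
On $\{X=0\}$ we have $q=\sigma|_T$ and $p=\tau\mathbf 1$, with $\tau$ given by (3). The remaining coordinates $(U^\top x|_{F_1},w)$ are linear in $(\lambda,\alpha)$, with Jacobian $|x|^r\sqrt{\det\Sigma}/|z|$.

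*Jacobian.* We have $U_{S\times T}=G+p\hat z^\top+\hat xq^\top-w\hat x\hat z^\top$. Given $X=0$ and $\theta$, it follows that
$$H=G+\beta\otimes\gamma,\qquad\beta=\hat x|_E,\qquad\gamma=(\sigma-w\hat z)|_F,\tag{10}$$
where $G$ is a standard Gaussian bilinear form on $E\times F$. With $H,H'$ independent and distributed in this way,
$$J:=\frac{\mathbb E\big[(\operatorname{vol}H_0)^2(\operatorname{vol}H_0')^2DD'\big]}{(s-1)!\,(s'-1)!}.\tag{11}$$

The inequalities in (2) involve independent standard Gaussians. Collecting all terms and using (4), the intensity of witnesses is $J$ times the following measure and its counterpart:
$$\frac{|x|^j\det\Sigma}{|z|^{j+1-r}}\,(s-1)!\sqrt{2\pi}\,e^{w^2/2}\ \varphi(\tau)^s\psi_0(\tau)^{A-s}\prod_{b\in T}\varphi(\sigma_b)\prod_{b\notin T}\psi_0(-\sigma_b)\ \delta(\mathcal C_1)\,d\hat x\,d\hat z\,d\tau\,d\alpha\,d\lambda.$$

*Lengths.* We multiply it by the density of $(\rho_1,\rho_2)$, which is
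$$\frac{(\rho_1+\rho_2)(\rho_1\rho_2)^{s-1}}{(s-1)!\sqrt{2\pi}\,e^{w^2/2}}\ e^{-\rho_1w-\rho_1^2/2}\ e^{\rho_2w-\rho_2^2/2}.$$
By (3),
$$\varphi(\tau)^se^{-\rho_1w-\rho_1^2/2}=\prod_{a\in S}\varphi(\xi_a+\tau),\qquad e^{\rho_2w-\rho_2^2/2}\prod_{b\in T}\varphi(\sigma_b)=\prod_{b\in T}\varphi(\zeta_b-\sigma_b).$$
Together with the factors $\psi_0$, these products form the density of $(\xi,\zeta)$ under $\mathbb P_\theta$. Since $d\xi\,d\zeta=\rho_1^{s-1}\rho_2^{t-1}d\rho_1\,d\rho_2\,d\hat x\,d\hat z$, the remaining weight is
$$(\rho_1+\rho_2)\,\rho_2^{j-r}\,|x|^j\,|z|^{r-j-1}\det\Sigma.$$
It equals $W$ because $\rho_2=|\zeta|_1|z|$. Summing over the supports concludes.

### B.4. Proof of Lemma 5

If $\tau>0$, then (3) provides a cell on which $\sigma_b>0$. Typicality gives $t\ge cn$, hence $s\ge cn$ by (4), hence $\psi_0(-\tau)\ge c$. So $\tau\le C$ in all cases, and likewise $\tau'\le C$. It follows that $s,t\ge cn$, and so $\sigma_{\max}:=\max_b\sigma_b\ge-C$. Since the messages are centered and $\psi_1(-\tau')\ge c$, we also have $\mathbf My=O(\varepsilon)$.

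The constraint $\mathbf Mz=\mathbf My$ now gives
$$\frac1B\sum_b\psi_1(\sigma_b)\mathbf M(b)=O\big(\varepsilon\,\psi_1(\sigma_{\max})\big).$$
The inner product of the left-hand side with $\lambda$ is the covariance of $\psi_1(\sigma_b)$ and $\sigma_b$ for a uniform $b$. As $\psi_1$ is increasing, this covariance is at least
$$\kappa^2(\sigma_{\max}-\sigma_{\min})\big(\psi_1(\sigma_{\max})-\psi_1(\sigma_{\min})\big).$$
Since $|\lambda|\le C(\sigma_{\max}-\sigma_{\min})$, we get
$$\psi_1(\sigma_{\min})=(1-O(\varepsilon))\,\psi_1(\sigma_{\max}).\tag{12}$$
In particular, $\sigma_{\min}\ge-C$.

The ratio $\sqrt{\psi_2}/\psi_1$ is bounded on $[-C,\infty)$, so $|x|$ and $|z|$ are both of order $n^{-1/2}$. Then (3) gives $\tau\ge-C$ and $\sigma_{\min}\le C$. By (12), $\sigma$ is bounded and $\lambda=O(\varepsilon)$.

Thus $(\tau,\alpha)$ is bounded, and (3) and (4) give $\mathcal D_{A,B}(\tau,\alpha)=O(\varepsilon)$. Lemma 3, compactness and the inverse function theorem yield $(\tau,\alpha)=(\tau_*,\alpha_*)+O(\varepsilon)$. The same argument applies to player 2.

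### B.5. Proof of Lemma 6

Identify Euclidean spaces with their duals, and let $\gamma_0,\gamma_1$ be the restrictions of $\gamma$ to $F_0,F_1$. By (7) and (3),
$$\|\beta\|^2=s|x|^2-1,\qquad\|\gamma\|^2=\sum_{b\in T}\sigma_b^2-w^2.\tag{13}$$
Choose an orthonormal basis of $F_0$ whose first vector is along $\gamma_0$. By (10), the first column $h$ of $H_0$ is a standard Gaussian vector of $E$ shifted by $\|\gamma_0\|\beta$. The other $s-2-j$ columns are independent standard Gaussians.

Project these other columns on $h^\perp$. Their squared volume has mean $(s-2)!/j!$. Their span is uniformly distributed in $h^\perp$ and independent of that volume. Therefore
$$\mathbb E(\operatorname{vol}H_0)^2=\chi\,\frac{(s-1)!}{j!},\qquad\chi=1+\frac{\|\beta\|^2\|\gamma_0\|^2}{s-1}.$$
If $F_0=\{0\}$, the first identity holds with $\chi=1$. We deduce
$$J=\frac{\chi\chi'}{j!^2}\,\widetilde{\mathbb E}[DD'],\tag{14}$$
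where $\widetilde{\mathbb E}$ refers to the law tilted by the squared volumes. Under this law:

- the law of $h$ is tilted by $\|h\|^2$;
- given $h$, the basis $(e_i)$ can be taken to be a uniform orthonormal $j$-frame of $h^\perp$;
- $G|_{E\times F_1}$ is still an independent standard Gaussian;
- the primed objects are independent of the unprimed ones.

Fullness and the finiteness of the message set give $\Sigma\succeq cI$, so $\|Q\|\le C\sqrt n$. Also $D\le(\|H|_{E\times F_1}\|\,\|Q\|)^j$. With (13) and (14), this proves $J\le n^C$.

Now consider a typical admissible point. By Lemma 5, all four supports have size $s_*(1+O(\varepsilon))$, and each meets the cells proportionally to their sizes, up to $O(n\varepsilon)$. Moreover $\mathbf My$ and $\mathbf Nx$ are $O(\varepsilon)$. By (7), both $\Sigma$ and $\mathbf M|_{E'}(\mathbf M|_{E'})^*$ equal $s_*(C_{\mathbf M}+O(\varepsilon))$. Hence $QQ^*=I+O(\varepsilon)$, and similarly for $Q'$. Using (7) again,
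$$\|\gamma_1\|=\Big|\Sigma^{-1/2}\sum_{b\in T}\sigma_b(\mathbf M(b)-\mathbf Mz)\Big|=O(\sqrt n\,\varepsilon),$$
$$\|Q'\beta\|=|x|\,\Big|\Sigma'^{-1/2}\sum_{a\in S}(\mathbf N(a)-\mathbf Nx)\Big|=O(\varepsilon).$$
By (13), $\|\beta\|=O(1)$ and $\|\gamma\|=O(\sqrt n)$. The quantities $s|x|^2$ and $\|\gamma_0\|^2/s$ are within $o(1)$ of functions of $(A,B)$. So $\chi\chi'=(1+o(1))\chi_{A,B}$.

It remains to evaluate $\widetilde{\mathbb E}[DD']$. The estimates above give $Q'h/\|h\|\to0$ in probability. This persists under the tilt, whose density is bounded in $L^2$. Realize $(e_i)$ by applying Gram-Schmidt to $h,g_1,\dots,g_j$, with $g_i$ independent standard Gaussians in $E$. Then $\sqrt{s_*}\,Q'e_i-Q'g_i\to0$ in probability. So the vectors $\sqrt{s_*}\,Q'e_i$ converge in law to independent standard Gaussians of $\mathbb R^{r'}$. The same holds for $\sqrt{s_*}\,Qe_i'$ in $\mathbb R^r$.

Next, $H(e_i,\cdot)|_{F_1}=G(e_i,\cdot)|_{F_1}+\beta(e_i)\gamma_1$. The first terms are independent standard Gaussians, independent of the frames. For any unit linear form $\ell$, each moment of $\sqrt n\,\ell(e_i)$ is bounded. Hence the second terms tend to 0, and $s_*^jDD'$ is uniformly integrable. It follows that
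$$s_*^j\,\widetilde{\mathbb E}[DD']\longrightarrow\mathbb E|\det G_1^\top G_2|\cdot\mathbb E|\det G_1'^\top G_2'|,$$
where $G_1,G_2$ are independent standard Gaussian $r\times j$ matrices, and $G_1',G_2'$ are their $r'\times j$ analogues. This holds along any sequence of typical admissible points, hence uniformly.

By Gram-Schmidt, $\operatorname{vol}G_2$ is a product of independent chi variables with $r,\dots,r-j+1$ degrees of freedom. Its mean is $v_{j,r}=2^{j/2}\Gamma(\frac{r+1}2)/\Gamma(\frac{r-j+1}2)$. Conditioning on $G_2$ gives $\mathbb E|\det G_1^\top G_2|=v_{j,j}v_{j,r}$. The duplication formula $\Gamma(\frac{j+1}2)\Gamma(\frac j2+1)=2^{-j}\sqrt\pi\,j!$ shows that $v_{j,j}v_{j,r}=j!\,m_{j,r}$. Substituting in (14) concludes.

### B.6. Proof of Lemma 7

Let $\mathcal E_\theta$ be the event that some inequality defining typicality fails with $\varepsilon/2$ in place of $\varepsilon$. Uniformly in $\theta$,
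$$\mathbb P_\theta(\mathcal E_\theta)\le Ce^{-c\log^2n}.\tag{15}$$
For $Z_0$, this is Hoeffding's inequality. The variables $Z_1$ and $\sqrt{Z_2}$ are $O(n^{-1/2})$-Lipschitz functions of a standard Gaussian vector, so Gaussian concentration applies. It also bounds the variance of $\sqrt{Z_2}$ by $O(1/n)$, whence $\mathbb E_\theta\sqrt{Z_2}=\sqrt{\psi_2(\mu)}+O(n^{-1/2})$.

Except with probability $e^{-cn^2}$, all payoffs are at most $n$ in absolute value. Every full witness then has $|\theta|,|w|,|w'|=O(n^2)$, and its lengths are $O(n^2)$ except with probability $e^{-cn^2}$. As there are at most $4^n$ witnesses, we may restrict to $|\theta|,|\Xi|\le n^3$. In this region $|\zeta|_1^r|\zeta'|_1^{r'}WW'J\le n^C$, by Lemma 6.

We must now remove the factor $\delta(\mathcal C)$. With $\overline{\mathbf M}\zeta=(\sum_b\zeta_b,\mathbf M\zeta)$, we have
$$|\zeta|_1^{-r}\,\delta(\mathbf Mz-\mathbf My)=\int_0^\infty\delta\big(\overline{\mathbf M}\zeta-\ell\,\overline{\mathbf M}y\big)\,d\ell,$$
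and only $\ell\le n^4$ contributes. Fix $\ell$, its counterpart $\ell'$, and the supports. Select $r+1$ elements of $T$ with affinely independent messages, and $r'+1$ such elements of $T'$. The constraints determine the selected coordinates of $\zeta,\zeta'$, and then $\tau,\tau'$, as functions of the other variables. The Jacobian of this elimination is bounded below by a constant.

Increase each determined variable by an arbitrary amount in $[0,n^{-5}]$. The supports do not change. The log-density of $\mathbb P_\theta$ changes by $O(1)$, since its partial derivatives are $O(n^4)$. An atypical point is sent into $\mathcal E_\theta$, since $\psi_0,\psi_1,\sqrt{\psi_2}$ are Lipschitz.

Averaging over these increments restores an integral over all the variables, at the cost of a factor $n^C$. Sum over the supports and integrate over $\ell,\ell'$. By Proposition 4, the mean number of atypical witnesses in the region is at most
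$$n^C\int_{|\theta|\le2n^3}\mathbb P_\theta(\mathcal E_\theta)\,d\theta,$$
which tends to 0 by (15).

### B.7. Proof of Lemma 8

Let $Z$ collect the statistics $Z_0,Z_1,Z_2$ of all the blocks, and let $\psi(\theta)$ be its mean. Set
$$u=\sqrt n\,(\theta-\theta_*),\qquad v=\sqrt n\,(Z-\psi(\theta_*)).$$
Both vectors have fixed dimension. By Lemma 5, the domain of integration is contained in $\{|u|,|v|\le C\log n\}$. Conversely, all points with $|u|,|v|\le c\log n$ are typical and have full supports.

*A local limit theorem.* The coordinates of $v$ that come from counts lie on lattices of mesh $O(n^{-1/2})$. Give each lattice point a mass equal to the mesh, and use Lebesgue measure for the other coordinates. We claim that, for $|u|,|v|\le C\log n$, the density of $v$ under $\mathbb P_\theta$ is
$$\varphi_*(v-\dot\psi u)+O(n^{-1/3}).\tag{16}$$
Here $\dot\psi=d\psi(\theta_*)$, and $\varphi_*$ is a centered Gaussian density whose covariance is bounded above and below.

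Blocks are independent, so consider one of them. Its count is binomial, and Stirling's formula applies. Given the count, the sum and the sum of squares form a sum of independent copies of $(Y,Y^2)$, with $Y$ as in B.2 and $\mu$ in a compact set.

The characteristic function of $(Y,Y^2)$ at $\eta=(\eta_1,\eta_2)$ is $O(|\eta_2|^{-1/2})$ by van der Corput's lemma, and $O((1+|\eta_2|)/|\eta_1|)$ by integration by parts. It is thus $O(|\eta|^{-1/3})$, uniformly in $\mu$. Since $\eta_1Y+\eta_2Y^2$ has a density for $\eta\neq0$, compactness bounds its modulus away from 1 outside any neighborhood of the origin. Third moments are bounded and covariances are uniformly non-degenerate.

Fourier inversion therefore gives the local limit theorem for densities, with a uniform error $O(n^{-1/2})$ (Bhattacharya and Ranga Rao, 1976, §19). The conditional mean is linear in the count. Freezing the covariances at their central values and linearizing $\psi$ cost $O(n^{-1/2}\log^Cn)$. This proves (16).

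*The integral.* The vector $\mathcal F=\big(\frac{s-t}n,\frac{s'-t'}n,\mathcal C\big)$ is a function of $(\theta,Z)$. It vanishes at $(\theta_*,\psi(\theta_*))$ and is smooth nearby, with uniformly bounded derivatives. Hence
$$\sqrt n\,\mathcal F=L_1u+L_2v+O(n^{-1/3})$$
in the $C^1$ norm on our domain. The matrix $L=L_1+L_2\dot\psi$ is the derivative of $\theta\mapsto\mathcal F(\theta,\psi(\theta))$ at $\theta_*$.

On $\{\lambda=\lambda'=0\}$, the message components of this mapping vanish identically, and the other components are $\mathcal D_{A,B}$ and $\mathcal D_{B,A}$. Since $\psi_0$ is the derivative of $\psi_1$, the derivative of the message components in $(\lambda,\lambda')$ is $\operatorname{diag}(L_{\mathbf M},L_{\mathbf N})$. So $L$ is block triangular, and
$$|\det L|=d_{A,B}\,d_{B,A}\,\det L_{\mathbf M}\,\det L_{\mathbf N}\ge c.$$

The constraints can be solved for one count of each of $\zeta$ and $\zeta'$, for $r$ block means of $\zeta$, for $r'$ block means of $\zeta'$, and for $\tau,\tau'$. The Jacobian is block triangular. It is bounded below for a suitable choice of cells, by the Cauchy-Binet formula applied to $C_{\mathbf M}$ and $C_{\mathbf N}$. After this elimination, the sums over the remaining counts are Riemann sums of mesh $O(n^{-1/2})$.

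Rescaling $\delta(\mathcal C)\,d\theta$ gives a factor $n^{-1}$. Each equality in (4) pins a coordinate of $\sqrt n\,\mathcal F$, of mesh $n^{-1/2}$, to a value $O(n^{-1/2})$, and so gives a factor $n^{-1/2}$. All errors are $O(n^{-1/3})$ on a domain of polylogarithmic volume. Since $L$ has a bounded inverse, the Gaussian tail beyond $c\log n$ is negligible on the linearized constraint set. Consequently, $n^2$ times the integral of the lemma equals
$$\iint\delta(L_1u+L_2v)\,\varphi_*(v-\dot\psi u)\,du\,dv+o(1)=\iint\delta(Lu+L_2v)\,\varphi_*(v)\,du\,dv+o(1)=\frac1{|\det L|}+o(1).$$

### B.8. Proofs of Corollaries 10 and 11

For Corollary 10, take $r=r'=k-1$ in Theorem 9 and put $\nu=k/2-1$. Stirling's formula gives
$$\binom\nu{\nu/2+u}\sim2^\nu\sqrt{\frac2{\pi\nu}}\,e^{-2u^2/\nu}\qquad\text{for }u=O(\sqrt\nu),$$
and log-concavity in $u$ controls the tails. The sum of the squares, with step $1/2$, is therefore equivalent to $2\cdot4^\nu/\sqrt{\pi\nu}\sim2^k/\sqrt{2\pi k}$.

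For Corollary 11, Lemma 7 and the proof of Theorem 9 show that, with probability tending to 1, all witnesses are full and typical. Lemma 5 then gives the sizes of the supports. Finally, there is always at least one equilibrium. The probability that there are several is thus at most the mean number minus 1, which tends to $4/\pi^2$ when $r=r'=1$.
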